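# Designing Mean Estimators with Dimension-Independent Global Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a high-dimensional mean estimator must move when an $\eta$ fraction of an arbitrary dataset is replaced. Dhar and Huang proposed calibrating Gaussian noise to a dimension-independent sensitivity of order $\sqrt\eta$, derived from robust statistics. We show that, for bounded means, the square root can be beaten over all pairs of datasets while keeping error $O(\gamma\sqrt{\log(1/\gamma)})$ under $\gamma$-corruption. For Gaussian data we construct an estimator with global sensitivity $(2+o(1))\,\eta\sqrt{d(1-\eta^{2/d})}$, which is $O(\eta\sqrt{\log(1/\eta)})$ in every dimension. We prove that this is optimal, including the constant. For the whole class of identity-covariance sub-Gaussian distributions we achieve $O(\eta^{2/3})$. Both constructions are information-theoretic, with sample size linear in $d$ and exponential in a power of $1/\eta$.

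## 1 Introduction

### 1.1 Background and Problem Statement

The Gaussian mechanism hides a group of records by adding noise proportional to the largest effect that the group can have on a statistic. For the clipped mean of $d$-dimensional Gaussian data, an $\eta$ fraction of the records can have an effect of order $\eta\sqrt d$.

Robust mean estimators have no such factor of $\sqrt d$ in their error, and Dhar and Huang [1] proposed using them to remove it from the noise. They bound the error of the filter of [2] by an explicit quantity, of order $\sqrt\eta$ at corruption level $\eta$, and take twice this quantity as the sensitivity. Their argument covers two corruptions of a typical sample. Privacy, however, concerns every pair of datasets, including those far from the model.

We therefore ask how small the following quantity can be for an accurate estimator $f$, where $\operatorname{dist}$ is the fraction of positions in which two datasets differ:
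$$\Delta_\eta f=\sup_{\operatorname{dist}(S,S')\le\eta}\|f(S)-f(S')\|.$$

The exponent $1/2$ is a natural stopping point. Every $1/2$-Hölder map from part of a metric space into a Hilbert space extends to the whole space [3], but this general theorem fails for larger exponents. We know of no earlier dimension-independent bound on $\Delta_\eta f$ with an exponent above $1/2$.

Our results are stated in terms of
$$\omega_d(\eta)=2\eta\sqrt{d\,(1-\eta^{2/d})}\;\asymp\;\eta\sqrt{\min\{d,\ln(1/\eta)\}}.$$

- We construct a robust estimator of a Gaussian mean with $\Delta_\eta f=O(\omega_d(\eta))$. The constant tends to $1$ as $d\to\infty$ and $\eta\to0$, with the corruption level tending to $0$ slowly (Theorem 3.4).
- We show that every estimator with error $\alpha$, at any sample size, has $\Delta_\eta f\ge(1-\alpha-o(1))\,\omega_d(\eta)$ (Theorem 3.7). The factor $1-\alpha$ is also sharp.
- For the sub-Gaussian class considered in [1], we construct a robust estimator with $\Delta_\eta f=O(\eta^{2/3})$ in every dimension (Theorem 4.5).
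- We obtain private estimators that protect every group of $\eta n$ records with dimension-independent noise per coordinate (Theorem 5.1).

### 1.2 Related and Prior Work

**Robust Statistics.** For differentiable Fisher-consistent location functionals, the influence function at the Gaussian has supremum norm of order at least $\sqrt d$; see [4]. Tukey's median [5] and the filter [2] nevertheless have dimension-independent bias.

The closest work to ours is by Iverson, Kamath, Mouzakis and Smith [6], who measure the change between a *clean sample* and its corruptions. They prove a lower bound $\Omega(\eta+\sqrt{\eta d/n})$ for estimators with optimal mean squared error, and match it up to logarithms using [7]. Their upper bound does not control arbitrary pairs of datasets. Chakraborty, Luo and Barber [8] study minimax risk under worst-case sensitivity to one record. Chaining single-record bounds retains the factor $\sqrt d$ in our setting.

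**Differential Privacy.** Dwork and Lei [9] connected robustness to privacy by privately testing that the input is stable. We instead make the statistic stable everywhere. Our lower bound combines soft covering [10] with a fingerprinting argument [11], in a divergence-theorem form like that of [12].

**Techniques.** Lemma 3.1 is a stable version of the dense model theorem [13]. It uses the known observation that a bounded objective improves little at most steps of an increasing sequence of function classes [14, 15]. Dwork and Tankala [15] build proxies for a given pair of distributions and control the total variation distance between them. Our proxy must be built from one dataset and work against all of its neighbors.

Section 4 borrows proportional fairness [16] and the Gaussian averaging formula behind the Steiner point [17].

## 2 Preliminaries

### 2.1 Differential Privacy

A dataset is a tuple $S=(x_1,\dots,x_n)\in(\mathbb R^d)^n$. We assume that $\eta n$ is a positive integer and write $L=\ln(1/\eta)$. Changing $\eta n$ records at a time gives
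$$\|f(S)-f(S')\|\le\big(1+\operatorname{dist}(S,S')/\eta\big)\,\Delta_\eta f.\tag{1}$$

**Definition 2.1 (Group privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private for $\eta$-groups if $P[\mathcal M(S)\in O]\le e^\epsilon P[\mathcal M(S')\in O]+\delta$ for all events $O$ whenever $\operatorname{dist}(S,S')\le\eta$.

**Fact 2.1** ([18, Theorem A.1]). For $\epsilon,\delta\in(0,1)$, releasing $f(S)+N(0,\sigma^2I)$ has this property if $\sigma\ge\Delta_\eta f\cdot\sqrt{2\ln(1.25/\delta)}/\epsilon$.

### 2.2 Robust High-Dimensional Mean Estimation

By (1), an estimator with finite global sensitivity is bounded, so a bound on the mean is unavoidable. We take the mean to lie in the unit ball $\mathbb B$, and consider two classes:

- $\mathcal N=\{N(\mu,I):\mu\in\mathbb B\}$.
- $\mathcal G$, the distributions with mean $\mu\in\mathbb B$, covariance $I$, and $\mathbb E\exp(\langle v,x-\mu\rangle^2/\nu)\le2$ for all unit $v$. Here $\nu\ge3$ is fixed, so $\mathcal N\subset\mathcal G$.

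**Definition 2.2 (Error under $\gamma$-corruption).** An estimator $f$ has error $\alpha$ on a class under $\gamma$-corruption if $\mathbb E\|f(S)-\mu\|\le\alpha$ whenever $Z$ is an i.i.d. sample from a member with mean $\mu$, and $S$ is any random dataset with $\operatorname{dist}(S,Z)\le\gamma$.

We write $\Phi=N(0,I)$. The letter $C$ denotes constants that depend at most on $\nu$. Matrix norms are operator norms unless marked $F$.

## 3 Sensitivity Guarantees for Gaussian Data

Suppose the data had a density with respect to $\Phi$. Truncating that density would be a contraction in $L^1$, and small pieces of a truncated density have small first moments. A sample has no such density, so our main task is to construct a stable substitute. All lemmas are proved in the Appendix.

Let $0<\eta\le\gamma\le1/4$. Let $p_\theta(x)=e^{\langle\theta,x\rangle-\|\theta\|^2/2}$ be the density of $N(\theta,I)$ with respect to $\Phi$, and let $\psi(x)=x\min\{1,\sqrt d/\|x\|\}$.

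**Lemma 3.1.** If $n\ge d\exp(C/(\gamma^3\eta^2))$, each dataset $S$ can be assigned a function $q_S:\mathbb R^d\to[0,1/\gamma]$ so that:

(a) $\int(q_S-q_{S'})_+\,d\Phi\le\operatorname{dist}(S,S')+\gamma\eta$ for all $S,S'$;

(b) $\mathbb E\|q_Z-\min\{p_\mu,1/\gamma\}\|_{L^2(\Phi)}\le\gamma$ when $Z\sim N(\mu,I)^n$ and $\mu\in\mathbb B$.

**Lemma 3.2.** Suppose $0\le u\le1/\gamma$ and $\int u\,d\Phi\le\beta\le1$. For every unit vector $v$,
$$\int\langle v,\psi\rangle\,u\,d\Phi\le\beta\Big(\sqrt{d\big(1-(\gamma\beta)^{2/(d-1)}\big)}+2\Big).$$
When $d=1$, the term $(\gamma\beta)^{2/(d-1)}$ is read as $0$.

**Lemma 3.3.** The map $\theta\mapsto\int\psi\,p_\theta\,d\Phi$ is the gradient of a convex function $H$ with $\nabla^2H\succeq(1+C/\sqrt d)^{-1}I$ on $\mathbb B$.

Our estimator is
$$M(S)=\int\psi\,q_S\,d\Phi,\qquad f_{\mathcal N}(S)=\arg\min_{\theta\in\mathbb B}\{H(\theta)-\langle\theta,M(S)\rangle\}.$$

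**Theorem 3.4.** If $n\ge d\exp(C/(\gamma^3\eta^2))$, then $f_{\mathcal N}$ has error $C\gamma\sqrt{\ln(1/\gamma)}$ on $\mathcal N$ under $\gamma$-corruption, and
$$\Delta_\eta f_{\mathcal N}\le\left(1+C\Big(\gamma+\frac{\ln(1/\gamma)}{L}+\frac1{\sqrt{\min\{d,L\}}}\Big)\right)\omega_d(\eta).$$
In particular, $\Delta_\eta f_{\mathcal N}\le C\eta\sqrt{\ln(1/\eta)}$ for every $d$.

*Proof.* By Lemma 3.3, the minimizer is a $(1+C/\sqrt d)$-Lipschitz function of $M(S)$. It equals $\mu$ when $M(S)=\nabla H(\mu)$.

Suppose $\operatorname{dist}(S,S')+\gamma\eta\le\beta\le1$. By Lemma 3.1(a), we may apply Lemma 3.2 to $(q_S-q_{S'})_+$ with $v$, and to $(q_{S'}-q_S)_+$ with $-v$. This gives
$$\|M(S)-M(S')\|\le2\beta\Big(\sqrt{d\big(1-(\gamma\beta)^{2/(d-1)}\big)}+2\Big).\tag{2}$$

For the sensitivity, take $\beta=(1+\gamma)\eta$. When $d=1$, the right side of (2) is $O(\eta)$. When $d\ge2$, use $1-y^c\le c(1-y)$ with
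$$y=\eta^{2/d},\qquad c=\frac d{d-1}\Big(1+\frac{\ln(1/\gamma)}L\Big).$$
This bounds (2) by $(1+\gamma)(\sqrt c\,\omega_d(\eta)+4\eta)$. The claim follows because $\omega_d(\eta)\asymp\eta\sqrt{\min\{d,L\}}$.

For the error, (2) with $\beta=2\gamma$ gives $\|M(S)-M(Z)\|\le C\gamma\sqrt{\ln(1/\gamma)}$. Since $\int\langle v,\psi\rangle^2d\Phi\le1$ for unit $v$, and $(p_\mu-1/\gamma)_+\le\gamma p_\mu^2$, Lemma 3.1(b) gives
$$\mathbb E\|M(Z)-\nabla H(\mu)\|\le\mathbb E\|q_Z-p_\mu\|_{L^2(\Phi)}\le\gamma+\gamma\|p_\mu^2\|_{L^2(\Phi)}\le C\gamma.\qquad\blacksquare$$

To prove optimality, we imitate a Gaussian by a mixture of about $1/\eta$ widely separated clusters and move one cluster at a time. For $s\in(0,1)$ and independent $g_1,\dots,g_N\sim\Phi$, put
$$\mathcal E=\mathbb E\,\mathrm{TV}\Big(\frac1N\sum_{j=1}^N N\big(sg_j,(1-s^2)I\big),\ \Phi\Big).$$

**Lemma 3.5.** If $f$ has error $\alpha$ on $\mathcal N$ without corruption and $\Delta=\Delta_\eta f<\infty$, then
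$$(N+1/\eta)\,\Delta\ge2s\sqrt d\,\big(1-\alpha-\Delta-\Delta\mathcal E/\eta\big).$$

**Lemma 3.6.** Let $\lambda\in(0,1)$, $N=\lceil\lambda/\eta\rceil$ and $1-s^2=\eta^{2(1-\lambda)/d}$. Then $\mathcal E\le\eta^{\lambda^2/16}+\eta^{\lambda/4}/\sqrt\lambda$.

**Theorem 3.7.** For all $n$ and $d$, every estimator with error $\alpha$ on $\mathcal N$ without corruption satisfies
$$\Delta_\eta f\ge(1-\alpha-CL^{-1/3})\,\omega_d(\eta).$$

*Proof.* We may assume that $L$ is large and that $\Delta\le\omega_d(\eta)\le2\eta\sqrt{2L}$. Take $\lambda=L^{-1/3}$ in Lemma 3.6. Then
$$\Delta+\Delta\mathcal E/\eta\le2\sqrt{2L}\,(\eta+\mathcal E)\le C\lambda.$$
Concavity gives $s^2\ge(1-\lambda)(1-\eta^{2/d})$, and $N+1/\eta\le(1+\lambda+\eta)/\eta$. Substitute these bounds into Lemma 3.5. $\blacksquare$

**Corollary 3.7.1.** Fix $\alpha\in(0,1)$. Let $d\to\infty$ and $\eta\to0$ at any relative rate, with $n\ge d\exp(\eta^{-3})$. The least global sensitivity of an estimator with error $\alpha$ on $\mathcal N$ without corruption is $(1-\alpha+o(1))\,\omega_d(\eta)$.

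*Proof.* Theorem 3.7 gives the lower bound. With $\gamma=1/L$, Theorem 3.4 gives error $\alpha_0=o(1)$ and sensitivity $(1+o(1))\,\omega_d(\eta)$. The estimator $(1-\alpha+\alpha_0)f_{\mathcal N}$ then has error at most $\alpha$. $\blacksquare$

## 4 Sensitivity Guarantees for Sub-Gaussian Data

The class $\mathcal G$ has no common reference measure, so we can no longer truncate densities. We use a very lenient filter instead. Its weights are stable, but it lets some outliers through. Those outliers can inflate the variance in only a few directions, and there we use a second estimator whose sensitivity depends on the number of directions.

Let $\gamma$ be below a sufficiently small constant, and let $\eta\le\gamma^3$. For large constants $C_1$ and $C_2\ge4C_1$, set
$$J=\lceil\eta^{-1/3}\rceil,\qquad\rho^2=C_1J,\qquad a=C_2\gamma\sqrt{\ln(1/\gamma)},\qquad b=C_2\gamma\ln(1/\gamma).$$
Then $J\ge1/\gamma$ and $\sqrt{\gamma b}\le a\le b\le1$.

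For an orthogonal projection $\Pi$, write $t_\Pi(x)=(\|\Pi x\|^2-\rho^2)_+$. Define
$$\mathcal K(S)=\Big\{w\in[0,1]^n:\ \frac1n\sum_iw_i\,t_\Pi(x_i)\le e^{-2J}\ \text{ whenever }\operatorname{rank}\Pi\le2J\Big\}.$$

**Definition 4.1 (Good datasets).** A dataset $Z$ is *good with center* $\theta\in\mathbb B$ if $(1,\dots,1)\in\mathcal K(Z)$ and, for all $u\in[0,1]^n$ with $\frac1n\sum_iu_i\ge1-6\gamma$,
$$\Big\|\frac1n\sum_iu_iz_i-\theta\Big\|\le a,\qquad\Big\|\frac1n\sum_iu_iz_iz_i^T-I-\theta\theta^T\Big\|\le b.$$

**Algorithm 1: the estimator $f_{\mathcal G}(S)$**

1. Let $D_0$ be the distance from $S$ to the nearest good dataset, and set $\chi=\min\{1,(3-2D_0/\gamma)_+\}$. If $\chi=0$, return $0$.
2. Let $w$ maximize $\sum_i\ln w_i$ over $\mathcal K(S)$, and set $u_i=(1+J^{-1}\ln w_i)_+^2$.
3. Set $m=\frac1n\sum_iu_ix_i$ and $\Sigma=\frac1n\sum_iu_ix_ix_i^T$.
4. Obtain $R$ from $\Sigma$ by replacing each eigenvalue $\lambda$ with $b/\max\{b,\lambda-1-b\}$. Set $B=I-R$.
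5. For $y\in\mathbb R^d$, let
$$h_S(y)=\sup\big\{\langle y,\theta'\rangle-(2a/\gamma)\,\|y\|\operatorname{dist}(S,Z')\big\},$$
where $Z'$ ranges over good datasets within distance $4\gamma$ of $S$, and $\theta'$ over their centers.
6. Set $F(S)=Rm+\mathbb E_{g\sim\Phi}[g\,h_S(Bg)]$. Return $\chi$ times the projection of $F(S)$ onto $\mathbb B$.

Below, the primed quantities $w',u',m',\Sigma',R',B',\chi'$ are computed from $S'$.

**Lemma 4.1.** If $n\ge de^{CJ}$, a sample from a member of $\mathcal G$ with mean $\mu$ is good with center $\mu$ with probability at least $1-\gamma$.

**Lemma 4.2.** The weights have the following properties.

(a) $\frac1n\sum_iu_i\,t_\Pi(x_i)\le e^{-J}$ whenever $\operatorname{rank}\Pi\le2J$.

(b) If $S,S'$ agree on a set $A$ of at least $(1-\eta)n$ indices, then $\frac1n\sum_{i\in A}(\sqrt{u_i}-\sqrt{u_i'})^2\le2\eta/J^2$.

(c) If $S$ agrees with a good dataset on a set $A_0$ of at least $(1-2\gamma)n$ indices, then $\frac1n\sum_{i\in A_0}u_i\ge1-6\gamma$.

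The next two lemmas assume the following condition.

> $(*)$ $\operatorname{dist}(S,S')\le\eta$, and both $S$ and $S'$ are within distance $2\gamma$ of one good dataset $Z$ with center $\theta$.

**Lemma 4.3.** Under $(*)$, let $D=R^{-1/2}(R'-R)R'^{-1/2}$. Then:

(a) $\operatorname{rank}B<J$;

(b) $\|R^{1/2}(m-\theta)\|\le Ca$;

(c) $\|m-m'\|\le C\eta^{2/3}$ and $b\|D\|_F\le C\eta^{2/3}$.

**Lemma 4.4.** Under $(*)$, the function $r_S(y)=h_S(y)-\langle y,\theta\rangle$ is $10a$-Lipschitz, and $|r_S(y)-r_{S'}(y)|\le(2a/\gamma)\,\eta\|y\|$.

**Theorem 4.5.** If $\eta\le\gamma^3$ and $n\ge d\exp(C\eta^{-1/3})$, then $f_{\mathcal G}$ has error $C\gamma\sqrt{\ln(1/\gamma)}$ on $\mathcal G$ under $\gamma$-corruption, and
$$\Delta_\eta f_{\mathcal G}\le C\eta^{2/3}.$$

*Proof.* For a real function $\phi$, Cauchy–Schwarz gives $\|\mathbb E[g\phi(g)]\|\le\|\phi\|_{L^2(\Phi)}$. Gaussian integration by parts gives $\|\mathbb E[g\phi(g)]\|\le\operatorname{Lip}(\phi)$. Under $(*)$, the identity $\mathbb E[g\langle Bg,\theta\rangle]=B\theta$ yields
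$$F(S)=\theta+R(m-\theta)+\mathbb E[g\,r_S(Bg)].\tag{3}$$

Suppose the clean sample is good with center $\mu$. Every $\gamma$-corruption $S$ has $\chi=1$ and satisfies $(*)$ with $S'=S$ and $\theta=\mu$. By (3) and Lemmas 4.3(b) and 4.4, its error is at most $Ca$. The remaining event contributes at most $2\gamma$ to the expected error, by Lemma 4.1.

Now take any $S,S'$ with $\operatorname{dist}(S,S')\le\eta$. If $\chi=\chi'=0$, the outputs agree. Otherwise one of the two datasets is within $3\gamma/2$ of a good dataset, so $(*)$ holds.

We have $R'-R=R^{1/2}DR'^{1/2}$, so $\|B-B'\|_F\le\|D\|_F$. Subtracting the two instances of (3) and applying Lemma 4.4,
$$\|F(S)-F(S')\|\le\|m-m'\|+\|D\|_F\,\|R'^{1/2}(m'-\theta)\|+10a\|D\|_F+\frac{2a}{\gamma}\,\eta\|B'\|_F.$$
The first three terms are $O(\eta^{2/3})$ by Lemma 4.3, since $a\le b$. The last is $O(\eta J)=O(\eta^{2/3})$, since $\|B'\|_F\le\sqrt J$ and $a/\gamma\le C\sqrt J$.

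Finally, projection onto $\mathbb B$ is nonexpansive, and $|\chi-\chi'|\le2\eta/\gamma\le2\eta^{2/3}$. $\blacksquare$

## 5 Differentially Private Robust Mean Estimation

We can now carry out the proposal of [1] with a sensitivity bound that holds for all inputs.

**Algorithm 2: private release**

1. Let $f$ be $f_{\mathcal N}$ or $f_{\mathcal G}$, and let $\Delta$ be its sensitivity bound from Theorem 3.4 or 4.5.
2. Return $f(S)+N(0,\sigma^2I)$, where $\sigma=\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$.

**Theorem 5.1.** Let $\epsilon,\delta\in(0,1)$. Under the hypotheses of the corresponding theorem, Algorithm 2 is $(\epsilon,\delta)$-private for $\eta$-groups. Its error under $\gamma$-corruption is
$$O\Big(\gamma\sqrt{\ln(1/\gamma)}+\Delta\sqrt{d\ln(2/\delta)}/\epsilon\Big),$$
with $\Delta=O(\omega_d(\eta))$ on $\mathcal N$ and $\Delta=O(\eta^{2/3})$ on $\mathcal G$.

*Proof.* Privacy follows from Fact 2.1. The expected norm of the noise is at most $\sigma\sqrt d$. $\blacksquare$

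## 6 Discussion

The function $\omega_d$ joins two regimes. When $d\ll\ln(1/\eta)$, it is about $2\eta\sqrt d$, the scale predicted by influence functions. When $d\gg\ln(1/\eta)$, it is about $2\eta\sqrt{2\ln(1/\eta)}$. The second value is how far the mean of a Gaussian moves when its top $\eta$ tail is reflected. Theorem 3.4 holds every change to every dataset to that amount.

Our results have three limitations.

- The sample sizes are exponential in a power of $1/\eta$, so the constructions concern groups rather than single records. We do not know whether $\mathrm{poly}(d,1/\eta)$ samples suffice.
- We do not give polynomial-time implementations.
- For $\mathcal G$, the best dimension-independent sensitivity lies between the orders $\eta\sqrt{\ln(1/\eta)}$ and $\eta^{2/3}$. We have not determined it.

## 7 Conclusion

Robust estimators of a bounded mean can have dimension-independent global sensitivity polynomially below $\sqrt\eta$. This holds for all identity-covariance sub-Gaussian distributions. For Gaussians and large samples, we have determined the optimal sensitivity together with its leading constant.

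## Appendix

### A.1 Proof for Lemma 3.1

Set $K=1/\gamma$, $\tau=\gamma^2\eta/2$, $\ell=\lceil8/(\gamma^3\eta^2)\rceil$ and $\zeta=\gamma^3/6$. Write $g_\theta=\min\{p_\theta/K,1\}$.

Let $\mathcal F_0$ consist of $0$ and the functions $g_\theta$, for $\theta$ in a $\zeta$-net of $\mathbb B$ of size at most $(3/\zeta)^d$. Define
$$\mathcal F_{j+1}=\big\{g-h,\ g'+h:\ g,g'\in\mathcal F_j,\ h=\min\{(g-g')_+,\tau\}\big\}.$$
All these functions take values in $[0,1]$. Taking $g=g'$ shows that the classes increase. Since $2|\mathcal F_{j+1}|\le(2|\mathcal F_j|)^2$, we have $\ln(2|\mathcal F_\ell|)\le C2^\ell d\ln(1/\gamma)$.

Write $P_Sg=\frac1n\sum_ig(x_i)$. Let $g_j^S$ maximize
$$P_Sg-\frac K2\int g^2\,d\Phi$$
over $\mathcal F_j$, breaking ties in a fixed order. The maximum $V_j(S)$ lies in $[0,1]$ and is nondecreasing in $j$. Hence the increments $e_j(S)=V_{j+1}(S)-V_j(S)$ sum to at most $1$. We set
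$$q_S=\frac K\ell\sum_{j=0}^{\ell-1}g_j^S.$$

*Part (a).* Let $g=g_j^S$, $g'=g_j^{S'}$ and $h=\min\{(g-g')_+,\tau\}$. At level $j+1$, use $g-h$ as a competitor for $S$ and $g'+h$ as a competitor for $S'$. Expanding and adding gives
$$K\int(g-g'-h)\,h\,d\Phi\le P_Sh-P_{S'}h+e_j(S)+e_j(S').$$
The integrand equals $\tau(g-g'-\tau)_+$, and $P_Sh-P_{S'}h\le\tau\operatorname{dist}(S,S')$. Therefore
$$K\int(g-g')_+\,d\Phi\le\operatorname{dist}(S,S')+K\tau+\frac{e_j(S)+e_j(S')}{\tau}.$$
Average over $j<\ell$ and use convexity of the positive part. The additive error is at most $K\tau+2/(\ell\tau)\le\gamma\eta$.

*Part (b).* Let $Y=\max_{g\in\mathcal F_\ell}|P_Zg-\int gp_\mu\,d\Phi|$. Hoeffding's maximal inequality and the bound on $n$ give
$$\mathbb EY\le\sqrt{\ln(2|\mathcal F_\ell|)/(2n)}\le\zeta.$$

Put $W_\theta(g)=\int(gp_\theta-Kg^2/2)\,d\Phi$. Pointwise strong concavity gives, for every $[0,1]$-valued $g$,
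$$W_\theta(g_\theta)-W_\theta(g)\ge\frac K2\|g-g_\theta\|_{L^2(\Phi)}^2.$$
Choose $\theta$ in the net with $\|\theta-\mu\|\le\zeta$. Then $|W_\theta-W_\mu|\le\mathrm{TV}(N(\theta,I),N(\mu,I))\le\zeta/2$, so
$$W_\mu(g_j^Z)\ge W_\mu(g_\theta)-2Y\ge W_\mu(g_\mu)-\zeta-2Y.$$
Thus $\mathbb E\|Kg_j^Z-Kg_\mu\|^2_{L^2(\Phi)}\le6K\zeta=\gamma^2$. Averaging over $j$ proves (b). $\blacksquare$

### A.2 Proof for Lemma 3.2

For $d=1$, use $|\psi|\le1$. For $d\ge2$ and $x\sim\Phi$, the variable $U=\langle v,x\rangle/\|x\|$ has density proportional to $(1-z^2)^{(d-3)/2}$. The substitution $z^2=y^2+(1-y^2)r^2$ has $dz\le\sqrt{1-y^2}\,dr$, so
$$P[U>y]\le(1-y^2)^{(d-1)/2}\qquad(0\le y\le1).$$

Choose $t\in[0,1]$ with $(1-t^2)^{(d-1)/2}=\gamma\beta$. Since $1-(t+z)^2\le(1-t^2)e^{-z^2}$ for $z\ge0$,
$$\sqrt d\,\mathbb E(U-t)_+\le\gamma\beta\sqrt d\int_0^\infty e^{-(d-1)z^2/2}\,dz\le2\gamma\beta.$$
Now integrate $\langle v,\psi\rangle\le\sqrt d\,t+\sqrt d\,(U-t)_+$ against $u\,d\Phi$. $\blacksquare$

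### A.3 Proof for Lemma 3.3

The map $\psi$ is the gradient of a convex radial Huber function. Let $H(\theta)$ be the expectation of that function at $x=\theta+g$, where $g\sim\Phi$. Then $\nabla^2H(\theta)\succeq P[\|x\|<\sqrt d]\,I$. For each fixed $d$, this probability is bounded away from zero on $\mathbb B$.

For unit $v$, Gaussian integration by parts gives
$$v^T\nabla^2H(\theta)\,v=1-\mathbb E\big[\langle v,g\rangle\langle v,x\rangle\,(1-\sqrt d/\|x\|)_+\big].$$
The last factor is at most $(\|x\|-\sqrt d)_+/\sqrt d$, whose $L^2$ norm is at most $C/\sqrt d$. By Cauchy–Schwarz, $\nabla^2H\succeq(1-C/\sqrt d)I$ on $\mathbb B$. This handles large $d$, and the first bound handles the finitely many remaining dimensions. $\blacksquare$

### A.4 Proof for Lemma 3.5

Given centers $c_1,\dots,c_N$, generate each record of $S$ independently by choosing a uniform label $j$ and drawing from $N(c_j,(1-s^2)I)$. Let $T(c_1,\dots,c_N)=\mathbb Ef(S)$.

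Changing $c_j$ affects only the records with label $j$, which form an expected fraction $1/N$. By (1), it changes $T$ by at most $\Delta(1+1/(\eta N))$.

Define $\phi(\mu)=\mathbb E\,T(\mu+sg_1,\dots,\mu+sg_N)$, which is smooth because $T$ is bounded. Integrating by parts, and then pairing $g_j$ with $-g_j$, gives
$$\operatorname{div}\phi(\mu)=\frac1s\sum_j\mathbb E\langle T,g_j\rangle\le\frac{\sqrt d}{2s}\,(N+1/\eta)\,\Delta.$$

Given the centers, couple each record maximally with a draw from $N(\mu,I)$. This produces a clean sample $Z$ with $\mathbb E\operatorname{dist}(S,Z)=\mathcal E$. By (1), for $\mu\in\mathbb B$,
$$\|\phi(\mu)-\mu\|\le\alpha':=\alpha+\Delta+\Delta\mathcal E/\eta.$$
Hence $\langle\phi(\mu),\mu\rangle\ge1-\alpha'$ on the unit sphere. By the divergence theorem, the average of $\operatorname{div}\phi$ over $\mathbb B$ is at least $d(1-\alpha')$. Comparing the two bounds on the divergence proves the lemma. $\blacksquare$

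### A.5 Proof for Lemma 3.6

Let $e^{\iota(g,x)}$ be the density of $N(sg,(1-s^2)I)$ with respect to $\Phi$. The mixture has density $\frac1N\sum_je^{\iota(g_j,x)}$, which has expectation $1$ for each $x$.

Split each summand according to whether $\iota\le t$. The average of the truncated summands has variance at most $e^t/N$. Therefore
$$\mathcal E\le\tfrac12\sqrt{e^t/N}+P[\iota(g,x)>t],$$
where $x=sg+\sqrt{1-s^2}\,\xi$ with independent $g,\xi\sim\Phi$.

Under this law,
$$\iota=I_0+\tfrac12(\|x\|^2-\|\xi\|^2),\qquad I_0=-\tfrac d2\ln(1-s^2)=(1-\lambda)L.$$
Since $x+\xi$ and $x-\xi$ are independent, $\iota-I_0$ has the law of $s\langle g,\xi\rangle$. For $0\le z\le1$, Bernoulli's inequality gives
$$\mathbb Ee^{z(\iota-I_0)}=(1-z^2s^2)^{-d/2}\le(1-s^2)^{-z^2d/2}\le e^{z^2L}.$$
Take $t=I_0+\lambda L/2$ and $z=\lambda/4$. Then $P[\iota>t]\le\eta^{\lambda^2/16}$ and $e^t/N\le\eta^{\lambda/2}/\lambda$. $\blacksquare$

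### A.6 Proof for Lemma 4.1

Let $\varepsilon_i$ be independent random signs. For $n\ge d$, the standard net and Bernstein argument [19, Chapter 4] bounds the expected norm of each of
$$\frac1n\sum_iz_i-\mu,\qquad\frac1n\sum_iz_iz_i^T-I-\mu\mu^T,\qquad\frac1n\sum_i\varepsilon_iz_iz_i^T$$
by $C\sqrt{d/n}$.

Let $Y_{k,s}=\sup_{\operatorname{rank}\Pi\le k}\frac1n\sum_i(\|\Pi z_i\|^2-s)_+$. A $1/2$-net of the unit sphere in the range of $\Pi$ shows that $\mathbb Ee^{\|\Pi z\|^2/C}\le2\cdot5^k$. Symmetrization and contraction therefore give
$$\mathbb EY_{k,s}\le C5^ke^{-s/C}+Ck\sqrt{d/n}.$$

Recall that $\gamma\ge1/J$ and $n\ge de^{CJ}$. For $C_1$ large and $s=C\ln(1/\gamma)$, Markov's inequality shows that the following hold together with probability at least $1-\gamma$:

- $Y_{2J,\rho^2}\le e^{-2J}$, which says that $(1,\dots,1)\in\mathcal K(Z)$;
- $Y_{1,s}\le\gamma$;
- the empirical first and second moments are within $\gamma$ of their expectations.

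For $u$ as in Definition 4.1 and unit $v$, we get $\frac1n\sum_i(1-u_i)\langle v,z_i\rangle^2\le6\gamma s+\gamma$. Cauchy–Schwarz then gives $\frac1n\sum_i(1-u_i)|\langle v,z_i\rangle|\le\sqrt{6\gamma(6\gamma s+\gamma)}$. Both moment conditions follow for $C_2$ large. $\blacksquare$

### A.7 Proof for Lemma 4.2

The set $\mathcal K(S)$ is compact and convex, and it contains a positive vector. So $w$ is unique and positive, and first-order optimality gives
$$\sum_i\tilde w_i/w_i\le n\qquad\text{for all }\tilde w\in\mathcal K(S).\tag{4}$$

*Part (a).* We have $u_i\le\mathbf 1\{w_i\ge e^{-J}\}\le e^Jw_i$.

*Part (b).* The vector $w'\mathbf 1_A$ lies in $\mathcal K(S)$, and $w\mathbf 1_A$ lies in $\mathcal K(S')$. Adding the two instances of (4),
$$\sum_{i\in A}\Big(\ln\frac{w_i}{w_i'}\Big)^2\le\sum_{i\in A}\Big(\frac{w_i}{w_i'}+\frac{w_i'}{w_i}-2\Big)\le2\eta n.$$
The claim follows because $\sqrt{u_i}$ is a $1/J$-Lipschitz function of $\ln w_i$.

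*Part (c).* Since $\mathbf 1_{A_0}\in\mathcal K(S)$, (4) gives $\sum_{i\in A_0}(1/w_i-1)\le2\gamma n$. Also $1-u_i\le2\ln(1/w_i)\le2(1/w_i-1)$. Hence $\sum_{i\in A_0}u_i\ge|A_0|-4\gamma n$. $\blacksquare$

### A.8 Proof for Lemma 4.3

Write $m=m_0+m_1$ and $\Sigma=\Sigma_0+\Sigma_1$, where the subscript $0$ collects the indices on which $S$ and $Z$ agree. Lemma 4.2(c) and goodness give
$$\|m_0-\theta\|\le a,\qquad\|\Sigma_0-I-\theta\theta^T\|\le b.$$
Checking eigenvalues in the definition of $R$ gives
$$0\prec R\preceq I,\qquad R^{1/2}\big(\Sigma-(1-b)I\big)R^{1/2}\preceq3bI,\qquad R^{1/2}\Sigma R^{1/2}\preceq3I.\tag{5}$$

*Part (a).* The rank of $B$ is the number of eigenvalues of $\Sigma$ above $1+2b$. Suppose there are $J$ of them, and let $\Pi$ project onto corresponding eigenvectors. By Lemma 4.2(a),
$$J(1+2b)<\operatorname{tr}(\Pi\Sigma)\le J(1+b)+1+2\gamma\rho^2+e^{-J}.$$
Thus $Jb<2+2C_1\gamma J$. This contradicts $b\ge4C_1\gamma$ and $C_1\gamma J\ge1$.

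*Part (b).* We have $\Sigma_1\preceq\Sigma-(1-b)I$. For unit $v$, Cauchy–Schwarz and (5) give
$$\langle v,R^{1/2}m_1\rangle^2\le2\gamma\,v^TR^{1/2}\Sigma_1R^{1/2}v\le6\gamma b\le6a^2.$$
Combine this with $\|m_0-\theta\|\le a$.

*Part (c).* Let $A$ be the set of indices on which $S$ and $S'$ agree. Factor $u_i-u_i'$ as a difference of squares and apply Lemma 4.2(b). For every function $\phi\ge0$,
$$\frac1n\sum_{i\in A}|u_i-u_i'|\,\phi(x_i)\le\frac{\sqrt{2\eta}}J\left[\Big(\frac1n\sum_iu_i\phi(x_i)^2\Big)^{1/2}+\Big(\frac1n\sum_iu_i'\phi(x_i')^2\Big)^{1/2}\right].\tag{6}$$

For unit $v$ we have $|\langle v,x\rangle|\le\rho+t_{vv^T}(x)$. Lemma 4.2(a) and (6) with $\phi=1$ give
$$\|m-m'\|\le2\rho\eta+2\rho\sqrt{2\eta}/J+2e^{-J}\le C\eta^{2/3}.$$

Now let $\Gamma=R'-R$. The matrix $\Sigma-(1+b)I-bR^{-1}$ is negative semidefinite and supported on $\ker B$. On that subspace $R=I$, so the compression of $\Gamma$ is also negative semidefinite. Hence
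$$\langle\Sigma-(1+b)I-bR^{-1},\ \Gamma\rangle\ge0.$$
Add the same inequality with $S$ and $S'$ exchanged. Since $R^{-1}-R'^{-1}=R^{-1}\Gamma R'^{-1}$, we obtain
$$b\|D\|_F^2=b\,\langle R^{-1}-R'^{-1},\Gamma\rangle\le\langle\Sigma-\Sigma',\Gamma\rangle.\tag{7}$$

Let $\Pi$ project onto the sum of the ranges of $B$ and $B'$. By part (a), its rank is at most $2J$. Also $\Gamma=\Pi\Gamma\Pi$ and $\|\Gamma\|\le\|D\|_F$. Therefore $|x^T\Gamma x|\le\|\Pi x\|\,\|\Gamma x\|$ and $\|\Gamma x\|\le\|D\|_F\|\Pi x\|$, which give the two bounds
$$|x^T\Gamma x|\le\|D\|_F\big(\rho^2+t_\Pi(x)\big),\qquad|x^T\Gamma x|\le\rho\|\Gamma x\|+\|D\|_F\,t_\Pi(x).$$

Use the first bound outside $A$ and the second on $A$. Since $\Gamma=R^{1/2}DR'^{1/2}$ is symmetric, (5) shows that $\operatorname{tr}(\Gamma\Sigma\Gamma)$ and $\operatorname{tr}(\Gamma\Sigma'\Gamma)$ are both at most $3\|D\|_F^2$. Lemma 4.2(a) and (6) with $\phi(x)=\|\Gamma x\|$ now give
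$$\langle\Sigma-\Sigma',\Gamma\rangle\le\|D\|_F\Big(2\eta\rho^2+\frac{2\rho\sqrt{6\eta}}J+2e^{-J}\Big)\le C\eta^{2/3}\|D\|_F.$$
Together with (7), this proves (c). $\blacksquare$

### A.9 Proof for Lemma 4.4

Every candidate $Z'$ in the definition of $h_S$ is within distance $6\gamma$ of $Z$. Apply Definition 4.1 to both datasets, with $u$ the indicator of the indices where they agree. This gives $\|\theta'-\theta\|\le2a$. Thus $r_S$ is a supremum of functions with Lipschitz constant at most $2a+(2a/\gamma)\cdot4\gamma=10a$.

A candidate at distance more than $3\gamma$ from $S$ has value at most $\langle y,\theta\rangle-4a\|y\|$. The candidate $(Z,\theta)$ has at least this value. The supremum can therefore be restricted to candidates within distance $3\gamma$ of $S$.

Each of these is also a candidate for $S'$, and its value changes by at most $(2a/\gamma)\,\eta\|y\|$. Exchanging $S$ and $S'$ completes the proof. $\blacksquare$
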